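# Minimax Rates for Learning from Conditional Distributions via Debiased Dual Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a convex loss of a conditional expectation from $n$ observations, each containing a single draw from its conditional distribution. Dai, He, Pan, Boots and Song obtained excess risk $O(\delta^{3/2}/\sqrt n+\mathcal E)$, where $\delta$ is the squared radius of a dual RKHS ball and $\mathcal E$ is its approximation error. Later analyses give $\sqrt{\delta/n}+\mathcal E^2$ for the square loss. We prove that for losses of Hölder smoothness $s\ge1$ the minimax rate is, up to logarithms,
$$n^{-1/2}+(\delta/n)^{\min(s,4)/4}+\mathcal E^{\min(s,2)}.$$
For every $s>2$, the dependence on $\delta/n$ is better than any bound on the duality gap can deliver. For the square loss, a tuning-free polynomial-time algorithm achieves $24/\sqrt n+2\delta/n+2\mathcal E^2$, with $\mathcal E$ measured in the supremum norm. We assume no eigenvalue decay and nothing about the input distribution.

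## 1 Introduction

In *learning from conditional distributions* (Dai et al., 2017), one observes $n$ independent triples $(x_i,y_i,z_i)$, with $(x,y)\sim p(x,y)$ and $z\sim p(z|x)$, and wants to solve
$$\min_{f\in\mathcal F}\ L(f)=\mathbb E_{x,y}\big[\ell_y\big(\mathbb E_{z|x}[f(z,x)]\big)\big],\qquad f(z,x)=\langle f,\psi(z,x)\rangle. \tag{1}$$
Three examples are the following.

- **Policy evaluation.** Here $x$ is a state–action pair, $z$ is the next state, and $L$ is the mean-square Bellman error.
- **Learning with invariance.** Here $z$ is a random transformation of $x$.
- **Instrumental variable regression.** Here $x$ is the instrument and $z$ is the treatment.

**Challenges.** One draw of $z$ does not determine the inner expectation, so information must be pooled across inputs. Suppose the conditional means lie in an RKHS ball of squared radius $\delta$. In general they can then be estimated only to squared error $\sqrt{\delta/n}$. The question is whether (1) can be solved more accurately than its inner expectation can be estimated.

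**Related work.** Dai et al. (2017) rewrite (1) as a saddle point problem. Their main theorem bounds the duality gap of a stochastic gradient method, which yields excess risk $O(\delta^{3/2}/\sqrt n+\mathcal E)$. For the square loss, Dikkala et al. (2020, Theorem 1) bound the error by a squared critical radius plus the squared approximation error. For a general bounded kernel this is of order $\sqrt{\delta/n}+\mathcal E^2$, the best earlier rate we know of in this setting.

Two-stage methods (Singh et al., 2019) also pay the regression error. El Khoury et al. (2026) reach a root-$n$ gradient rate when products of nuisance errors are $O(n^{-1/2})$. Smith and Ruszczyński (2026) obtain a root-$n$ stationarity rate for an exact parametric model satisfying a Łojasiewicz condition. Nested sampling methods (Hu et al., 2020) need repeated draws at the same input.

Our techniques have several antecedents.

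- Leave-one-out first stages come from jackknife instrumental variables (Angrist et al., 1999). Hansen and Kozbur (2014) add a ridge penalty, and Bibaut et al. (2024) give a nonparametric version for discrete instruments.
- Beating the regression rate for a single bilinear functional is the subject of Robins et al. (2008) and Newey and Robins (2018); see also Kong and Valiant (2018). Chernozhukov and Shi (2026) analyze an RKHS ridge version of such corrections.
- Fourier decomposition of a functional (Zhou and Li, 2019) and Taylor expansion over independent splits (Koltchinskii and Li, 2023) are known debiasing devices.
- Our lower bounds use moment matching (Lepski et al., 1999) and Poissonization as in Wu and Yang (2016).

**Approach and contribution.** We split the loss into frequency bands and debias each band with its own ridge parameter. A chaining argument makes the correction uniform over the infinite-dimensional class $\mathcal F$. This gives the rate
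$$R_s(n,\delta,\varepsilon)=n^{-1/2}+(\delta/n)^{\min(s,4)/4}+\varepsilon^{\min(s,2)}$$
in Theorem 1, and Theorem 3 matches it up to logarithms for every $s\ge1$.

For $s\le2$ this is the familiar plug-in rate. The contributions are the faster rates for all $s>2$ and the matching lower bounds. For instance, with a smooth loss the root-$n$ rate persists up to $\delta\approx\sqrt n$, whereas the earlier bounds need $\delta=O(1)$. Theorem 2 gives polynomial-time algorithms, including for the square and logistic losses.

## 2 Preliminaries

Write $\mu(x)=\mathbb E_{z|x}[\psi(z,x)]$ and $m_f(x)=\langle f,\mu(x)\rangle$, and let $f_*$ minimize $L$. Let $k$ be a kernel on the inputs, with separable RKHS $\mathcal H$ and feature map $\phi$.

**Assumption 1.** $\mathcal F$ is a nonempty closed convex subset of the unit ball of a separable Hilbert space, $\|\psi\|\le1$, and $k(x,x)\le1$.

**Assumption 2.** Let $s\ge1$ and $r=\lceil s\rceil-1$. Each $\ell_y$ is convex on $[-2,2]$. Its derivatives of orders $0,\dots,r$ are bounded there by $c_\ell$, and $\ell_y^{(r)}$ is $(s-r)$-Hölder with constant $c_\ell$.

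The *square loss* is $\frac12(y-v)^2$ with $|y|\le1$. It satisfies Assumption 2 for every $s$.

**Function approximation using RKHS.** Let $\mathcal H^\delta=\{h:\|h\|_{\mathcal H}^2\le\delta\}$ and
$$\mathcal E(\delta)=\sup_{f\in\mathcal F}\ \min_{h\in\mathcal H^\delta}\|m_f-h\|_{L^2(p)}.$$
Define $\mathcal E_\infty(\delta)\ge\mathcal E(\delta)$ in the same way with the $L^\infty(p)$ norm.

Dai et al. use the uniform error over a whole class of continuous functions, which dominates $\mathcal E_\infty$ when the class contains every $m_f$. They apply it to the optimal duals $\ell_y'(m_f(x))$, whose regularity they deduce from that of $m_f$. For the square loss, our bound also holds under their hypothesis on the duals; see the remark after Theorem 2.

**Notation.** Constants $c,C,n_0$ depend only on the parameters of the loss. We write $a\lesssim b$ for $a\le C(\log n)^Cb$. Unless stated otherwise, $n\ge n_0$ and $1\le\delta\le n$. We write $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$.

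## 3 Debiased Dual Embedding Framework

### 3.1 The Limit of the Saddle Point Reformulation

The saddle function of Dai et al. is $\Phi(f,u)=\mathbb E[f(z,x)u(x,y)-\ell_y^*(u(x,y))]$, where $\ell_y^*$ is the convex conjugate. Their theorem controls
$$\epsilon_{\rm gap}(\hat f,\hat u)=\max_{u\in\mathcal H^\delta}\Phi(\hat f,u)-\min_{f\in\mathcal F}\Phi(f,\hat u).$$

Call $k$ *rich* if, for every $M$, some $M$ points have Gram matrix $\succeq I/2$. Gaussian and Laplacian kernels on $\mathbb R^d$ are rich, as one sees by placing the points far apart.

**Proposition 1.** *Let $k$ be rich, and take the square loss with $y\equiv0$. There are $\mathcal F$ and $\psi$ satisfying Assumption 1 such that every algorithm has $\mathbb E\,\epsilon_{\rm gap}(\hat f,\hat u)\ge\frac1{256}\sqrt{\delta/n}$ on some distribution with $\mathcal E_\infty(\delta)=0$.*

The proof is in Appendix D. A faster rate therefore cannot come from an accurate dual function. We will use noisy duals with small bias instead.

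### 3.2 Multiscale Debiasing

**Bands.** Multiply $\ell_y$ by a fixed smooth cutoff that equals one on $[-1,1]$ and is supported in $(-2,2)$. Call the product $\tilde\ell_y$. Fix a real even Schwartz function $\vartheta$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. Put
$$\ell_{y,j}=\tilde\ell_y*\big(2^j\vartheta(2^j\cdot)\big),\qquad g_{y,0}=\ell_{y,0},\qquad g_{y,j}=\ell_{y,j}-\ell_{y,j-1}.$$
The function $\vartheta$ has integral one and all its higher moments vanish. Taylor's theorem therefore gives the first bound below, and Bernstein's inequality for band-limited functions then gives the second:
$$\|\tilde\ell_y-\ell_{y,j}\|_\infty\le C2^{-js},\qquad \|g_{y,j}^{(r)}\|_\infty\le C2^{-js}2^{jr}\quad\text{for all }r\ge0. \tag{2}$$

**Smoothers.** Let $K=\lceil\log_2n\rceil$ and $N=\lfloor n/(K+2)\rfloor$. Split the data into an evaluation block $(x_i,y_i,z_i)_{i\le N}$ and training blocks $l=0,\dots,K$, each of size $N$. Let $\Upsilon,\Upsilon_l:\mathcal H\to\mathbb R^N$ evaluate a function at the inputs of these blocks.

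Let $t_0=C_0\log n$, with $C_0$ a large absolute constant. At frequency $\omega\ge1$, set
$$W_l=\Upsilon(\Upsilon_l^*\Upsilon_l+t_0\omega^2I)^{-1}\Upsilon_l^*,\qquad v^\omega_{il}(f)=\langle f,(W_l\psi^l)_i\rangle,$$
where $\psi^l$ lists the features $\psi(z,x)$ of block $l$. Thus $v_i^\omega(f)\in\mathbb R^{K+1}$ consists of $K+1$ ridge predictions of $m_f(x_i)$.

**Correction.** Fix a smooth function $\chi$ with bounded derivatives, $|\chi|\le2$, and $\chi(u)=u$ on $[-1,1]$. Define
$$G_\omega[g](v)=\sum_{r=0}^K\frac{g^{(r)}(v_0)}{r!\,\omega^r}\prod_{l=1}^r\chi\big(\omega(v_l-v_0)\big),$$
$$\widehat G_\omega[g](v,Y)=G_\omega[g](v)+\sum_{l=1}^K\partial_lG_\omega[g](v)\,(Y-v_l).$$
The products remove the bias caused by noise in the predictions. The linear term removes the first-order bias caused by regularization. The debiased objective is
$$\widehat L(f)=\sum_{j=0}^J\operatorname{avg}_i\widehat G_{2^j}[g_{y_i,j}]\big(v_i^{2^j}(f),f(z_i,x_i)\big),$$
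where $J=\lfloor\frac14\log_2n\rfloor$ if $s\ge2$, and $J=\lfloor\frac14\log_2(n/\delta)\rfloor$ if $s<2$.

**Theorem 1.** *Under Assumptions 1 and 2, if $\hat f$ minimizes $\widehat L$ over $\mathcal F$ to within $1/n$, then*
$$\mathbb E\,L(\hat f)-L(f_*)\lesssim R_s\big(n,\delta,\mathcal E(\delta)\big).$$
*For $s\ge2$ the estimator does not depend on $\delta$, so the bound holds at the best $\delta\in[1,n]$.*

The proof is in Appendix B. To see where the threshold $s=4$ comes from, note that the band at frequency $\omega$ has curvature $\omega^{2-s}$, while its smoother has squared bias $\omega^2\delta/n$. Their product is $\omega^{4-s}\delta/n$.

### 3.3 Efficient Algorithm

The objective $\widehat L$ need not be convex. In three cases we can replace its minimization by a projected iteration driven by dual values $u_i(f)$.

> **Algorithm 1 (Debiased Embedding Descent).** Start at any $f_1\in\mathcal F$. For $t=1,\dots,n$, set
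> $$f_{t+1}=\Pi_{\mathcal F}\big(f_t-n^{-1/2}D(f_t)\big),\qquad D(f)=\operatorname{avg}_i u_i(f)\psi(z_i,x_i).$$
> Output $\bar f=\frac1n\sum_{t=1}^nf_t$.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) For the square loss, use all the data as the evaluation block, so that $N=n$. Let $S=(I+\Upsilon\Upsilon^*)^{-1}$ and*
$$u_i(f)=-\sum_{j\ne i}\frac{S_{ij}}{S_{ii}}f(z_j,x_j)-y_i.$$
*Then for all $n\ge1$ and $\delta\ge0$,*
$$\mathbb E\,L(\bar f)-L(f_*)\le\frac{24}{\sqrt n}+\frac{2\delta}n+2\mathcal E_\infty(\delta)^2.$$
*For $n\ge n_0$ and $\delta\ge1$, the excess risk is also at most $24/\sqrt n+C\delta\log n/n+4\mathcal E(\delta)^2$.*

*(b) Suppose $s\ge3$ and every $\ell_y$ is $\sigma$-strongly convex on $[-1,1]$. With $u_i(f)=\sum_{j=0}^JG_{2^j}[g'_{y_i,j}](v_i^{2^j}(f))$,*
$$\mathbb E\,L(\bar f)-L(f_*)\lesssim n^{-1/2}+\delta/n+\mathcal E(\delta)^2.$$

*(c) Suppose $s\le2$, and let $\omega=(n/\delta)^{1/4}$. Let $\ell_y^\flat$ be the convolution of $\ell_y$ with a fixed even smooth probability density, rescaled to have support in $[-1/\omega,1/\omega]$. Let $u_i(f)$ be the derivative of $\ell^\flat_{y_i}$ at the projection of $v^\omega_{i0}(f)$ onto $[-1,1]$. Then $\mathbb E\,L(\bar f)-L(f_*)\lesssim R_s(n,\delta,\mathcal E(\delta))$.*

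The proof is in Appendix C. Each version runs in polynomial time from Gram matrices, given projections onto $\mathcal F$ and the one-dimensional convolutions of the loss. When $\mathcal F$ is a centered ball, version (a) takes $O(n^3)$ operations.

**Remark.** Part (a) also applies under the dual approximation hypothesis of Dai et al. Take $(x,y)$ as the input, $(\psi,-y)/\sqrt2$ as the feature, $(f,1)/\sqrt2$ as the parameter, and zero as the response. This divides $L$ by four, and the new conditional mean is half the optimal dual $m_f(x)-y$. If all these duals are uniformly within $\varepsilon$ of $\mathcal H^\delta$, the excess risk is at most $96/\sqrt n+2\delta/n+2\varepsilon^2$.

### 3.4 Optimality

**Theorem 3.** *Let $k$ be rich, $s\ge1$ and $0\le\varepsilon\le1$. There are $\mathcal F$, $\psi$ and a loss satisfying Assumptions 1 and 2 such that every algorithm, on some distribution with $\mathcal E_\infty(\delta)\le\varepsilon$, has*
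$$\mathbb E\,L(\hat f)-L(f_*)\gtrsim R_s(n,\delta,\varepsilon).$$
*The loss is either $(v)_+^s$ or the square loss. For $s\ge4$ it is the square loss.*

The proof is in Appendix D. Theorem 1 and all three parts of Theorem 2 are therefore optimal over their problem classes, up to logarithms.

## 4 Applications

**Rough conditional means.** A suitable kernel turns the bounds above into rates over smoothness classes.

**Corollary 1.** *Let $x\in[0,1]^d$ have any distribution. Suppose the functions $m_f$ have uniformly bounded $\beta$-Hölder norm, with $0<\beta<d/2$. For the square loss and a kernel depending only on $n,d,\beta$, Algorithm 1 has excess risk $O(n^{-1/2}+n^{-2\beta/d})$.*

The proof is in Appendix C. For the same family of kernels, optimizing $\sqrt{\delta/n}+\mathcal E^2$ gives the regression rate $n^{-2\beta/(2\beta+d)}$. The smoothness sufficient for $O(1/\epsilon^2)$ sample complexity thus drops from $d/2$ to $d/4$, the threshold familiar from quadratic functionals (Robins et al., 2008).

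**Policy evaluation.** After rescaling, the mean-square Bellman error is a square-loss instance of (1). Theorem 2(a) and Corollary 1 apply to independent transitions with one successor each. The true value function need not belong to $\mathcal F$.

**Learning with invariance.** The logistic loss is smooth and strongly convex on $[-1,1]$. Theorem 2(b) therefore applies with one transformed copy of each example.

## 5 Conclusion

Up to logarithms, the minimax rate for (1) under RKHS approximation is $R_s$. Smoothness of the loss helps up to order four and no further. Extra structure, such as a low-complexity primal class, may permit faster rates.

We have not optimized the logarithms, and our algorithms store the sample. For losses with $s>2$ outside Theorem 2, we do not know whether the optimal rate can be attained in polynomial time.

## References

- Angrist, Imbens, Krueger (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics*.
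- Bibaut, Kallus, Lal (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.
- Chernozhukov, Shi (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
- Dai, He, Pan, Boots, Song (2017). Learning from conditional distributions via dual embeddings. *AISTATS*; arXiv:1607.04579.
- Dikkala, Lewis, Mackey, Syrgkanis (2020). Minimax estimation of conditional moment models. arXiv:2006.07201.
- El Khoury, Zenati, Kallus, Arbel, Bibaut (2026). Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341.
- Hansen, Kozbur (2014). Instrumental variables estimation with many weak instruments using regularized JIVE. *J. Econometrics*.
- Hu, Zhang, Chen, He (2020). Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*.
- Koltchinskii, Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
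- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Lepski, Nemirovski, Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.
- Newey, Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Robins, Li, Tchetgen, van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Singh, Sahani, Gretton (2019). Kernel instrumental variable regression. *NeurIPS*.
- Smith, Ruszczyński (2026). Convergence rate of a functional learning method for conditional stochastic optimization. arXiv:2603.13048.
- Talagrand (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
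- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wu, Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*.
- Zhou, Li (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint.

# Appendix

## A Preliminaries: Concentration Inequalities

We use three published results.

**(P)** (Pinelis, 1994.) Independent centered Hilbert-valued variables with $\|X_i\|\le c_i$ satisfy $\Pr(\|\sum X_i\|\ge u)\le2\exp(-u^2/(2\sum c_i^2))$.

**(T)** (Talagrand, 2014, Chapter 2.) Suppose a separable process indexed by $T\subset\mathbb R^N$ satisfies $\Pr(|X_a-X_{a'}|\ge u)\le2\exp(-u^2/(32\|a-a'\|^2))$. Then $\mathbb E\sup_{a,a'}|X_a-X_{a'}|\le C\,\mathbb E\sup_{a\in T}\langle\gamma,a\rangle$, where $\gamma$ is standard Gaussian.

**(B)** (Tropp, 2015, Theorem 7.3.1.) Let $X_i$ be independent centered self-adjoint matrices with $\|X_i\|\le U$ and $\sum\mathbb EX_i^2\preceq V$. For $u\ge\|V\|^{1/2}+U/3$,
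$$\Pr\Big(\Big\|\sum X_i\Big\|>u\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Uu/3}\Big).$$
Finite-rank projections extend this to operators with trace-class $V$.

The *design* means all the $x$'s and $y$'s. Write
$$\psi_i=\psi(z_i,x_i),\quad \mu_i=\mu(x_i),\quad \zeta_i=\psi_i-\mu_i,\quad m_i=m_f(x_i),\quad d_i=m_i-m_{f_*}(x_i).$$
A superscript $l$ refers to training block $l$. Given the design, all the $\zeta$'s are independent and centered, with $\|\zeta\|\le2$ and $\mathbb E\|\zeta\|^2\le1$.

Let $L_N(f)=\operatorname{avg}_i\ell_{y_i}(m_i)$, and let $\Lambda_\ell$ be the Lipschitz constant of the loss on $[-1,1]$. Symmetrization and contraction give $\mathbb E\sup_f(L-L_N)\le2\Lambda_\ell/\sqrt N$. Since $\mathbb EL_N(f_*)=L(f_*)$, every estimator satisfies
$$\mathbb E\,L(\hat f)-L(f_*)\le2\Lambda_\ell/\sqrt N+\mathbb E[L_N(\hat f)-L_N(f_*)]. \tag{3}$$

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_N$ be independent and centered, with norm at most 2. Let $W$ be a fixed $N\times N$ matrix with $\|W\|\le2$. Let*
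$$a_i(f)=\alpha_i(\langle f,w_{i1}\rangle,\dots,\langle f,w_{ir}\rangle),$$
*where the fixed functions $\alpha_i$ are bounded by $M$ and $\Lambda$-Lipschitz, and the fixed vectors satisfy $\sum_i\|w_{il}\|^2\le16N$ for each $l$. Then*
$$\mathbb E\sup_{f\in\mathcal F}\|\operatorname{avg}_ia_i(f)(W\zeta)_i\|\le C(M+\Lambda\sqrt r)/\sqrt N.$$

*Proof.* Put $X_a=\|\sum_j(W^\top a)_j\zeta_j\|$. Since $|X_a-X_{a'}|\le X_{a-a'}$, (P) verifies the hypothesis of (T) on $T=\{a(f):f\in\mathcal F\}$. The Lipschitz condition and the Sudakov–Fernique inequality give
$$\mathbb E\sup_f\langle\gamma,a(f)\rangle\le\Lambda\,\mathbb E\sup_f\sum_{i,l}\gamma_{il}\langle f,w_{il}\rangle\le4\Lambda\sqrt{rN}.$$
Finally, $\mathbb EX_a\le4M\sqrt N$ for any fixed $a\in T$. ∎

**Lemma 2.** *Let $w=(\mu,\phi)$ and $\Sigma=N\,\mathbb E[w\otimes w]$. Let $\widehat\Sigma$ be the sum of $w\otimes w$ over a block of size $N\le n$. With probability at least $1-n^{-3}$,*
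$$\tfrac12(\Sigma+tI)\preceq\widehat\Sigma+tI\preceq2(\Sigma+tI)\quad\text{for all }t\ge t_0. \tag{4}$$
*On this event, for every $f\in\mathcal F$, its best $L^2$ approximant $h_f\in\mathcal H^\delta$ satisfies*
$$\sum_{i}(m_f-h_f)^2(x_i)\le2N\mathcal E(\delta)^2+4t_0\delta. \tag{5}$$

*Proof.* Put $\tilde w=(\Sigma+t_0I)^{-1/2}w$, and apply (B) to the centered operators $\tilde w\otimes\tilde w$. We may take $U=2/t_0$ and $V=U[\Sigma(\Sigma+t_0I)^{-1}+e\otimes e]$ for any unit vector $e$. Then $U\le\|V\|\le2U$ and $\operatorname{tr}V/\|V\|\le3n$.

With $u=1/2$ and $C_0$ large, we obtain $\pm(\widehat\Sigma-\Sigma)\preceq\frac12(\Sigma+t_0I)$ with the stated probability. This implies (4). Evaluating (4) at $t=t_0$ on the vector $(f,-h_f)$ gives (5). ∎

## B Analysis of the Multiscale Estimator

### B.1 Bias and noise of the smoothers

Fix a design for which (4) holds in all $K+2$ blocks, and write $\mathbb E'$ for expectation given this design. At frequency $\omega$, put $t=t_0\omega^2$ and decompose
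$$v_{il}=m_i+b_{il}+\xi_{il},\qquad b_{il}=\langle f,(W_l\mu^l)_i-\mu_i\rangle,\qquad \xi_{il}=\langle f,(W_l\zeta^l)_i\rangle.$$

By (4), $\Upsilon^*\Upsilon\preceq4(\Upsilon_l^*\Upsilon_l+tI)$. Hence $\|W_l\|\le2$, and
$$\|W_l\Upsilon_lh-\Upsilon h\|=t\|\Upsilon(\Upsilon_l^*\Upsilon_l+tI)^{-1}h\|\le2\sqrt t\,\|h\|_{\mathcal H}.$$
Apply this to $h_f$, and use (5) for $m_f-h_f$ in both blocks. With $\beta_i=\max_{0\le l\le K}|b_{il}|$, we get, uniformly in $f$,
$$(\operatorname{avg}_i\beta_i^2)^{1/2}\lesssim\eta_\omega:=\mathcal E(\delta)+\omega\sqrt{\delta/n}. \tag{6}$$

Each row of $W_l$ has squared norm at most $\sup_{\lambda\ge0}\lambda/(\lambda+t)^2=1/(4t)$. By (P),
$$\Pr{}'\big(\|(W_l\zeta^l)_i\|>1/(4\omega)\big)\le2n^{-C_0/32}.$$
Let $\Omega$ be the event that $\|(W_l\zeta^l)_i\|\le1/(4\omega)$ for all $i$, all $l$, and all frequencies in use. On $\Omega$ we have $|\xi_{il}|\le1/(4\omega)$ for every $f$.

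The excluded designs and $\Omega^c$ have total probability $O(1/n)$. Since the loss is bounded, they contribute $O(1/n)$ to (3).

Because $\|W_l\|\le2$, each of $m_i,b_{il},\xi_{il},v_{il}$ has the form $\langle f,w_i\rangle$ with $\sum_i\|w_i\|^2\le16N$. These quantities are therefore admissible arguments in Lemma 1.

### B.2 One frequency band

Let $q(x)=\min(x,x^2)$ for $x\ge0$.

**Lemma 3.** *Let $g_1,\dots,g_N$ be determined by the design, with $\|g_i^{(r)}\|_\infty\le A\omega^r$ for all $r\ge0$. Write $G_i=G_\omega[g_i]$ and $\widehat G_i=\widehat G_\omega[g_i](v_i,f(z_i,x_i))$.*

*(i) We have*
$$\mathbb E'\,1_\Omega\sup_f\big|\operatorname{avg}_i(\widehat G_i-g_i(m_i))\big|\lesssim A\big(q(\omega\eta_\omega)+\omega^2/\sqrt n\big).$$

*(ii) There are random numbers $\bar u_i(f)$ such that $(\operatorname{avg}_i(\bar u_i-g_i(m_i))^2)^{1/2}\lesssim A\omega\eta_\omega$ on $\Omega$ for every $f$, and*
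$$\mathbb E'\,1_\Omega\sup_f\big|\operatorname{avg}_i\big(G_i(v_i)\langle\psi_i,f-f_*\rangle-\bar u_id_i\big)\big|\lesssim A\omega^2/\sqrt n.$$

*Proof.* **Step 1: deterministic bounds.** A partial derivative of order $a\le3$ of the $r$-th term of $G_i$ is bounded by $CA\omega^a(r+1)^32^r/r!$. Summing over $r$, the partial derivatives of $G_i$ of order $0\le a\le3$ are bounded by $CA\omega^a$.

For $e\in\mathbb R^{K+1}$, let $|e|_*=\max_{l\ge1}|e_l|$ and define
$$P_i(m,e)=G_i(m+e_0/\omega,\dots,m+e_K/\omega),\qquad Q_i=P_i-\sum_{l\ge1}e_l\,\partial_{e_l}P_i.$$
Everywhere,
$$|P_i|\lesssim A,\qquad|Q_i|\lesssim A(1+|e|_*). \tag{7}$$

On the cube $e\in[-\frac12,\frac12]^{K+1}$, the function $\chi$ acts as the identity. There $P_i$ and $Q_i$ are affine in each of $e_1,\dots,e_K$ separately. Their partial derivatives up to order two in the variables $(\omega m,e)$ are $\lesssim A$.

At a point $(e_0,0,\dots,0)$ of the cube, both functions equal the degree-$K$ Taylor polynomial of $g_i$ centered at $m+e_0/\omega$ and evaluated at $m$. This is within $A/(K+1)!\le A/n$ of $g_i(m)$. Moreover, for $l\ge1$,
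$$\partial_{e_l}Q_i=-\sum_{l'\ge1}e_{l'}\,\partial_{e_l}\partial_{e_{l'}}P_i$$
vanishes at that point. Hence, on the cube,
$$|P_i-g_i(m)|\lesssim A(n^{-1}+|e|_*),\qquad|Q_i-g_i(m)|\lesssim A(n^{-1}+|e|_*^2). \tag{8}$$

**Step 2: training noise.** Put $e_{il}=\omega(b_{il}+\xi_{il})$ and $\bar e_i=(e_{i0},\omega b_{i1},\dots,\omega b_{iK})$. Let $\rho_i=\rho(\omega\beta_i)$, where $\rho$ equals one on $[0,\frac18]$, zero on $[\frac14,\infty)$, and is linear in between. On $\Omega$, if $\rho_i>0$, then both $e_i$ and $\bar e_i$ lie in the cube.

Let $T_i$ be either $Q_i$ or $d_iP_i$, with first argument $m_i$. We claim that
$$\mathbb E'\,1_\Omega\sup_f\big|\operatorname{avg}_i\rho_i[T_i(e_i)-T_i(\bar e_i)]\big|\lesssim A\omega^2/\sqrt n. \tag{9}$$
Change the coordinates one at a time. Since $T_i$ is separately affine, on $\Omega$ the summand equals $\sum_{l=1}^Ka_{il}\xi_{il}$, where
$$a_{il}=\omega\rho_i\,\partial_{e_l}T_i(e_{i0},\dots,e_{i,l-1},0,\omega b_{i,l+1},\dots,\omega b_{iK}).$$

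In this formula, project each displayed argument onto $[-\frac12,\frac12]$ and $m_i$ onto $[-1,1]$. This does not change $a_{il}$ on $\Omega$. Now $a_{il}$ is a function of $m_i$, the $b_{il'}$, and the $\xi_{il'}$ with $l'<l$. Its size is $\lesssim A\omega$ and its Lipschitz constant is $\lesssim A\omega^2$, both globally. It does not involve the noise of block $l$.

Drop the indicator, condition on the other blocks, and apply Lemma 1 with $W=W_l$. Since $\|f\|\le1$, summing over $l$ proves (9).

**Step 3: proof of (i).** By definition,
$$\widehat G_i=Q_i(m_i,e_i)+\Big(\sum_{l\ge1}\partial_lG_i(v_i)\Big)\langle f,\zeta_i\rangle.$$
Condition on the training blocks and apply Lemma 1 with $W=I$. The last term then contributes $\lesssim A\omega^2/\sqrt n$. Next, write
$$Q_i(e_i)-g_i(m_i)=\rho_i[Q_i(e_i)-Q_i(\bar e_i)]+\rho_i[Q_i(\bar e_i)-g_i(m_i)]+(1-\rho_i)[Q_i(e_i)-g_i(m_i)].$$
On $\Omega$, the three terms are bounded as follows.

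- The first is controlled by (9).
- The second vanishes unless $\omega\beta_i<\frac14$. By (8) it is $\lesssim A(n^{-1}+q(\omega\beta_i))$.
- The third vanishes unless $\omega\beta_i>\frac18$. By (7) it is then $\lesssim A(1+\omega\beta_i)\lesssim Aq(\omega\beta_i)$.

Finally, (6) gives $\operatorname{avg}_iq(\omega\beta_i)\le q\big(\omega(\operatorname{avg}_i\beta_i^2)^{1/2}\big)\lesssim q(\omega\eta_\omega)$.

**Step 4: proof of (ii).** Set $\bar u_i=\rho_iP_i(\bar e_i)+(1-\rho_i)P_i(e_i)$. By (7) and (8), $|\bar u_i-g_i(m_i)|\lesssim A(n^{-1}+\omega\beta_i)$ on $\Omega$. The first assertion follows from (6). The summand in the second assertion equals
$$G_i(v_i)\langle\zeta_i,f-f_*\rangle+\rho_id_i[P_i(e_i)-P_i(\bar e_i)].$$
Lemma 1 with $W=I$ bounds the first part, and (9) bounds the second. ∎

### B.3 Proof of Theorem 1

Apply Lemma 3(i) to each band, with $A=C\omega^{-s}$ from (2). Since $q(a+b)\le4q(a)+4q(b)$,
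$$\mathbb E'\,1_\Omega\sup_f|\widehat L-L_N|\lesssim2^{-Js}+\sum_{\omega=1,2,4,\dots,2^J}\omega^{-s}\Big[q(\omega\mathcal E(\delta))+q\big(\omega^2\sqrt{\delta/n}\big)+\frac{\omega^2}{\sqrt n}\Big].$$

We use $q(x)\le x^a$ for $1\le a\le2$. Taking $a=\min(s,2)$ bounds the first contribution of each band by $\mathcal E(\delta)^{\min(s,2)}$.

If $s\ge2$, taking $a=\min(s,4)/2$ bounds the second contribution by $(\delta/n)^{\min(s,4)/4}$. The third contribution and $2^{-Js}$ are at most $Cn^{-1/2}$.

If $s<2$, then $\omega\le(n/\delta)^{1/4}$. Since $\delta\ge1$, each of $\omega^{4-s}\delta/n$, $\omega^{2-s}/\sqrt n$ and $2^{-Js}$ is at most $C(\delta/n)^{s/4}$.

There are $O(\log n)$ bands, and $L_N(\hat f)-L_N(f_*)\le2\sup_f|\widehat L-L_N|+1/n$. The theorem now follows from (3). ∎

## C Convergence Analysis for Algorithm 1

Suppose $\|D(f)\|\le\Gamma$ on $\mathcal F$. Expanding $\|f_{t+1}-f_*\|^2$ and telescoping gives
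$$\frac1n\sum_t\langle D(f_t),f_t-f_*\rangle\le\frac{2+\Gamma^2/2}{\sqrt n}.$$
By convexity of $L_N$,
$$L_N(\bar f)-L_N(f_*)\le\frac{2+\Gamma^2/2}{\sqrt n}+\sup_f\big[L_N(f)-L_N(f_*)-\langle D(f),f-f_*\rangle\big]. \tag{10}$$

For a $\sigma$-strongly convex loss, $\ell_{y_i}(m_i)-\ell_{y_i}(m_i-d_i)\le\ell'_{y_i}(m_i)d_i-\sigma d_i^2/2$. Young's inequality then gives, for any numbers $\bar u_i$,
$$L_N(f)-L_N(f_*)\le\operatorname{avg}_i\bar u_id_i+\frac1{2\sigma}\operatorname{avg}_i\big(\bar u_i-\ell'_{y_i}(m_i)\big)^2. \tag{11}$$

**Proof of Theorem 2(a).** Let $B=I-\operatorname{diag}(S)^{-1}S$. This matrix has zero diagonal, and $u_i(f)=\langle f,(B\psi)_i\rangle-y_i$. We have $0\preceq S\preceq I$ and $S_{ii}\ge1/(1+k(x_i,x_i))\ge\frac12$. Hence
$$\|B\|\le2\|\operatorname{diag}(S)-S\|\le2,\qquad\sum_jB_{ij}^2=\frac{(S^2)_{ii}}{S_{ii}^2}-1\le1.$$
In particular, we may take $\Gamma=3$.

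*Bias.* Use (11) with $\sigma=1$ and $\bar u_i=(Bm)_i-y_i$, where $m=(m_i)_i$. Then $\bar u_i-\ell'_{y_i}(m_i)=-(Sm)_i/S_{ii}$. The last term of (11) is therefore at most
$$\frac2n\|Sm\|^2\le\frac2nm^\top Sm=\frac2n\min_{h\in\mathcal H}\big(\|m-\Upsilon h\|^2+\|h\|_{\mathcal H}^2\big). \tag{12}$$
Almost surely this is at most $2\mathcal E_\infty(\delta)^2+2\delta/n$ on a countable dense subset of $\mathcal F$, and hence on all of $\mathcal F$ by continuity.

Alternatively, (12) is always at most 2. By (5), it is at most $4\mathcal E(\delta)^2+C\delta\log n/n$ for all $f$ with probability at least $1-n^{-3}$.

*Noise.* We have
$$n\big(D(f)-\operatorname{avg}_i\bar u_i\mu_i\big)=\Big[\sum_i\zeta_i\otimes(B\mu)_i+\sum_j(B^\top\mu)_j\otimes\zeta_j+\sum_{i\ne j}B_{ij}\zeta_i\otimes\zeta_j\Big]f-\sum_iy_i\zeta_i.$$
Given the design, the first two operators each have expected squared Hilbert–Schmidt norm at most $4n$. In the third, the pair $(i,j)$ is correlated only with itself and with $(j,i)$, which gives the bound $2\sum B_{ij}^2\le2n$. The last vector has second moment at most $n$. Therefore
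$$\mathbb E\sup_f\big|\langle D(f),f-f_*\rangle-\operatorname{avg}_i\bar u_id_i\big|\le\frac{2(5+\sqrt2)}{\sqrt n}\le\frac{13}{\sqrt n}.$$
Adding $6.5/\sqrt n$ from (10) and $4/\sqrt n$ from (3) proves both bounds. ∎

**Proof of Theorem 2(b).** Apply Lemma 3(ii) to $g'_{y_i,j}$ with $\omega=2^j$ and $A=C\omega^{1-s}$. Let $\bar u_i$ be the sum over $j$ of the resulting numbers.

By (2), $\sum_{j\le J}g'_{y,j}$ is within $C2^{-J(s-1)}\le Cn^{-1/2}$ of $\ell_y'$ on $[-1,1]$. Since $s\ge3$, on $\Omega$,
$$\big(\operatorname{avg}_i(\bar u_i-\ell'_{y_i}(m_i))^2\big)^{1/2}\lesssim n^{-1/2}+\sum_\omega\omega^{2-s}\eta_\omega\lesssim\mathcal E(\delta)+\sqrt{\delta/n}.$$
The same lemma gives
$$\mathbb E'\,1_\Omega\sup_f\big|\langle D(f),f-f_*\rangle-\operatorname{avg}_i\bar u_id_i\big|\lesssim\sum_\omega\frac{\omega^{3-s}}{\sqrt n}\lesssim n^{-1/2}.$$
Also $\Gamma\le C\sum_\omega\omega^{1-s}\le C$. Now combine (3), (10) and (11). ∎

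**Proof of Theorem 2(c).** On $[-1,1]$, the function $\ell^\flat_y$ is convex and within $C\omega^{-s}$ of $\ell_y$. Its derivative is bounded by $C$ and is $C\omega^{2-s}$-Lipschitz. Its first-order Taylor remainder at distance $h$ is at most $Ch^s$.

Let $\hat m_i$ be the projection of $v_{i0}$ onto $[-1,1]$. Comparing $\ell^\flat_{y_i}$ with its tangent at $\hat m_i$ gives
$$L_N(f)-L_N(f_*)\le\operatorname{avg}_iu_id_i+C\operatorname{avg}_i|\hat m_i-m_i|^s+C\omega^{-s}.$$
On $\Omega$ we have $|\hat m_i-m_i|\le\beta_i+1/\omega$. By (6) and Jensen's inequality, the last two terms are $\lesssim\mathcal E(\delta)^s+(\delta/n)^{s/4}$.

Lemma 1 with $W=I$ gives
$$\mathbb E'\sup_f\|\operatorname{avg}_iu_i\zeta_i\|\lesssim\omega^{2-s}/\sqrt n\le(\delta/n)^{s/4}.$$
Apply (10) with $\Gamma\le C$, and then (3). ∎

**Proof of Corollary 1.** Here constants may depend on $d$, $\beta$ and the Hölder bound. For each dyadic cube $Q$ of side $2^{-j}$ and center $x_Q$, take the features $1_Q(x)(2^j(x-x_Q))^\alpha$ with $|\alpha|<\beta$. Let $k_j$ be their kernel, divided by the number of multi-indices so that $k_j(x,x)\le1$. Put $k=\sum_{j=0}^{j_*}a_jk_j$, where $a_j\propto2^{j(d/2-\beta)}$ and $\sum_ja_j=1$.

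Let $T_j$ be the piecewise Taylor approximation of $m_f$ on these cubes, and set $T_{-1}=0$. Then $\|m_f-T_j\|_\infty\le C2^{-j\beta}$. By equivalence of norms on polynomials, $T_j-T_{j-1}$ has $O(2^{jd})$ coefficients, each of size $O(2^{-j\beta})$. Hence
$$\|T_{j_*}\|_{\mathcal H}^2\le C\sum_{j\le j_*}2^{j(d-2\beta)}/a_j\le C2^{j_*(d-2\beta)}.$$
Choose $2^{j_*d}\asymp n$ and apply Theorem 2(a). ∎

## D Lower Bounds

All inputs below lie in a finite set whose Gram matrix is $\succeq I/2$. Any function $m$ on that set has an interpolant $h\in\mathcal H$ with
$$\|h\|_{\mathcal H}^2\le2\sum_xm(x)^2. \tag{13}$$
For Theorem 3 it suffices to treat the three terms of $R_s$ separately.

### D.1 The duality gap and the term $n^{-1/2}$

Let $x$ be uniform on $M\le n$ points. Observe a sign with conditional mean $b\sigma_x$, where $\sigma\in\{\pm1\}^M$ and $b^2=M/(16n)$.

If two sign vectors differ in one coordinate, the corresponding samples have Kullback–Leibler divergence at most $3nb^2/M=3/16$. Their total variation distance is thus at most $\frac12$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator gets at least $M/4$ signs wrong in expectation for some $\sigma$. So every $\hat m$ satisfies
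$$\max_\sigma\mathbb E\|\hat m-b\sigma\|^2_{L^2(p)}\ge b^2/4. \tag{14}$$

**Proof of Proposition 1.** Let the sign be $z$, and take $\psi=z$, $\mathcal F=\{1\}$ and $M=\lfloor\sqrt{n\delta}\rfloor$. By (13), $b\sigma$ has an interpolant in $\mathcal H^\delta$. The gap therefore equals $\frac12\|\hat u-b\sigma\|^2_{L^2(p)}$. By (14), its expectation is at least $b^2/8\ge\frac1{256}\sqrt{\delta/n}$ for some $\sigma$. ∎

For the term $n^{-1/2}$ in Theorem 3, let the sign be $y$ and use the square loss. Take $M=\lfloor\sqrt n\rfloor$, let $\psi$ be the $x$-th basis vector of $\mathbb R^M$, and let $\mathcal F=[-b,b]^M$. Since $Mb^2\le1/16$, Assumption 1 holds and $\mathcal E_\infty(1)=0$. The excess risk is $\frac12\|\hat f-b\sigma\|_{L^2(p)}^2$, so (14) gives the bound $cn^{-1/2}$.

### D.2 A moment-matching construction

Take $y\equiv0$ and a loss $\ell\ge0$ that is positively homogeneous of degree $\alpha\in[1,4]$. Let $\sqrt n/4\le M\le n$ and $0<b\le1$. From now on, put $K=\lceil3\log_2n\rceil$.

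Let $\lambda_+,\lambda_-$ be nonnegative affine functions on $[-1,1]$, positive at zero, such that
$$0<\lambda:=\lambda_++\lambda_-\le\frac{2n}M,\qquad\kappa:=\sum_\pm\frac{(\lambda_\pm')^2}{\lambda_\pm(0)}\le1.$$
Define $m=(\lambda_+-\lambda_-)/\lambda$ and $\Psi=\lambda\,\ell(m)$.

The inputs are $2M$ points $x_{r,c}$, with $r\in\{0,1\}$ and $c\le M$, and one dummy point. Each $x_{r,c}$ has a parameter $u_{rc}\in[-1,1]$. Give the outcome $(x_{r,c},z=\pm1)$ the weight $\lambda_\pm(u_{rc})$, and give the dummy point the weight $2n$. Dividing by the total weight $Z\in[2n,6n]$ defines the distribution.

Let $\psi(z,x_{r,c})$ be $bz$ times the $r$-th basis vector of $\mathbb R^2$, and let $\psi=0$ at the dummy point. Take $\mathcal F=\{(\theta_0,\theta_1)\ge0:\theta_0+\theta_1=1\}$. Then
$$L(\theta)=\frac{b^\alpha}Z\big(\theta_0^\alpha S_0+\theta_1^\alpha S_1\big),\qquad S_r=\sum_c\Psi(u_{rc}).$$
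Using either (13) or the approximant $h=0$, we have $\mathcal E_\infty(\delta)\le\varepsilon$ whenever
$$2Mb^2\|m\|_\infty^2\le\delta\qquad\text{or}\qquad b\|m\|_\infty\le\varepsilon. \tag{15}$$

**Lemma 4.** *Suppose $0\le\Psi\le H$, and $\Psi$ has uniform distance at least $\eta H$ from the polynomials of degree at most $K$, where $\eta\ge(\log n)^{-C}$. Then every algorithm has expected excess risk at least $c\,b^\alpha\eta^2MH/n$ for some choice of the parameters.*

*Proof.* **Priors.** By Hahn–Banach, some signed measure of total variation one annihilates these polynomials and integrates $\Psi$ to at least $\eta H$. Doubling its positive and negative parts gives probability measures $\pi_1,\pi_0$. They have the same first $K$ moments, and $\int\Psi\,d(\pi_1-\pi_0)\ge2\eta H$.

Under hypothesis $\sigma\in\{0,1\}$, draw the parameters independently, from $\pi_1$ in group $\sigma$ and from $\pi_0$ in the other group. By Chebyshev's inequality,
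$$S_\sigma-S_{1-\sigma}\ge\eta MH \tag{16}$$
except with probability at most $1/(2\eta^2M)=o(1)$.

**Separation.** Assume (16), and let $F(\theta)=\theta^\alpha S_\sigma+(1-\theta)^\alpha S_{1-\sigma}$. This function is convex, $F'(\frac12)\ge\eta MH/2$, and $F''\le96MH$ on $[\frac14,\frac12]$. For every $\theta\ge\frac12$, it follows that
$$F(\theta)\ge F(\tfrac12)\ge F(\tfrac12-\eta/200)+c\eta^2MH.$$
So an output with $\hat\theta_\sigma\ge\frac12$ has excess risk at least $c\,b^\alpha\eta^2MH/n$.

**Indistinguishability.** First suppose that the counts of the outcomes are independent Poisson variables, with the weights as means. At one input, let $\mathcal L_u$ be the likelihood ratio of parameter $u$ against parameter 0. The Poisson generating function gives $\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=e^{\kappa uu'}$. Hence
$$\mathbb E_0\Big(\int\mathcal L_u\,d(\pi_1-\pi_0)\Big)^2=\sum_{j>K}\frac{\kappa^j}{j!}\Big(\int u^j\,d(\pi_1-\pi_0)\Big)^2\le\frac8{(K+1)!}\le\frac8{n^3}.$$
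Summing total variation distances over the $2M\le2n$ inputs, the two hypotheses are at distance $O(n^{-1/2})$.

The total count is at least $n$ except with probability at most $2/n$. On that event, $n$ observations chosen at random without replacement form an i.i.d. sample from the normalized distribution. Run the algorithm on this sample, and guess that $\sigma$ is the group with the smaller coordinate of $\hat\theta$.

This test errs with probability at least $\frac12-o(1)$ under some $\sigma$. For that $\sigma$, the event $\hat\theta_\sigma\ge\frac12$ and (16) hold together with probability at least $\frac12-o(1)$. Averaging over the prior proves the lemma. ∎

Below we use Markov's inequality: a polynomial $P$ of degree at most $K$ satisfies $\|P'\|_\infty\le K^2\|P\|_\infty$ on $[-1,1]$.

### D.3 Proof of Theorem 3

**The loss $(v)_+^s$, with $s<4$.** Put $a=\sqrt{M/n}$, $b=1$, and $\lambda_\pm(u)=\frac n{2M}(1\pm au)$. Then $\kappa=1$, $m(u)=au$, and $\Psi(u)=H(u)_+^s$ with $H=na^s/M$.

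Suppose a polynomial of degree at most $K$ is within $e\le1$ of $(u)_+^s$. Its fifth derivative is then at most $2K^{10}$ in absolute value. Taking fifth differences at $-4h,\dots,0,h$ gives
$$h^s\le32e+2K^{10}h^5.$$
With $h=1/(4K^{10})$, the last term is at most $h^s/2$, so $e\ge h^4/64$. Lemma 4 thus gives excess risk $\gtrsim a^s$. We make two choices of $M$.

- With $M=\lfloor\sqrt{n\delta/2}\rfloor$, the first condition in (15) holds. The lower bound is $\gtrsim(\delta/n)^{s/4}$.
- If $s<2$ and $\varepsilon\ge n^{-1/4}$, take $M=\lfloor n\varepsilon^2\rfloor$. The second condition in (15) holds, and the lower bound is $\gtrsim\varepsilon^s$. If $\varepsilon<n^{-1/4}$, then $\varepsilon^s\le(\delta/n)^{s/4}$ and the first choice suffices.

**The square loss.** Put $w=(1+u)/2$, $\lambda_+=w$, and $\lambda_-=\tau:=1/(24K^4)$. Then $\kappa=\frac12$, $|m|\le1$, and
$$\Psi=\frac{(w-\tau)^2}{2(w+\tau)}\le1=:H.$$
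The second difference of $\Psi$ at $w=0,\tau,2\tau$ equals $2\tau/3$. A polynomial in $w$ of degree at most $K$ that is within $e\le1$ of $\Psi$ on $[0,1]$ has second derivative at most $8K^4$ in absolute value. Therefore
$$2\tau/3\le4e+8K^4\tau^2,$$
which gives $e\ge\tau/12$. Lemma 4 yields excess risk $\gtrsim b^2M/n$. We again make two choices.

- If $\delta\ge\sqrt n$, take $b=1$ and $M=\lfloor\delta/2\rfloor$. The first condition in (15) holds, and the lower bound is $\gtrsim\delta/n$. For smaller $\delta$, Section D.1 already gives the larger term $n^{-1/2}$.
- If $\varepsilon>0$, take $b=\varepsilon$ and $M=n$. The second condition in (15) holds, and the lower bound is $\gtrsim\varepsilon^2$.

Together with Section D.1, these constructions cover every term of $R_s$ for every $s\ge1$. When $s\ge4$, only the square loss is used. ∎
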